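# Gradient Descent from Every Starting Point in the Absence of Global Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with pre-scheduled diminishing step sizes can diverge when the gradient is only locally Lipschitz continuous. Every scalar schedule fails on some objective, and the usual schedules fail on a quartic when started far enough away. We ask whether, given the objective, one schedule can succeed from every starting point, and how fast such a schedule can be. We show that one always exists if the objective is bounded from below. We then find its exact cost for objectives with regular superquadratic growth. On a polynomial of degree at least four with positive definite leading form, the sum of the first $k$ step sizes can eventually exceed any prescribed $o(\log k)$, but it cannot stay above $c\log k$. This holds even for arbitrarily ill-conditioned matrix step sizes. For nonincreasing schedules the threshold is $\log\log k$, and for exponential growth it is $\log^*k$. Thus, on $x^2/2+x^4/4$, diminishing step sizes can deliver every subpolynomial rate from all starting points, but no polynomial rate.

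## 1. Introduction

Gradient descent with pre-scheduled step sizes is attractive in data science because it needs neither a line search nor objective evaluations. Suppose the objective is bounded from below and its gradient is globally Lipschitz continuous. Then any scalar step sizes that tend to zero and have an infinite sum drive the gradient to zero from every starting point [3, Proposition 1.2.4].

This guarantee faces two obstacles under local Lipschitz continuity. First, Patel and Berahas [12, §4] construct, for each such schedule, an objective whose values along the iterates tend to infinity. Second, even on a fixed convex objective, polynomially decaying step sizes can diverge from all distant starting points [2, Example 3]. The available remedies assume bounded iterates, tune the step sizes to the starting point, or let the step sizes react to the iterates (see Section 2.3).

The construction in [12] chooses the objective after the schedule. We reverse this order.

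> *Given the objective, is there one schedule that works from every starting point? If so, how much progress can it make in $k$ iterations?*

We measure progress by the sum $S_k$ of the first $k$ step sizes, which is the elapsed time of the corresponding gradient flow. We make four contributions.

1. **Existence.** Every objective considered in [12] admits a nonincreasing scalar schedule under which, from every starting point, the objective eventually decreases and the gradient tends to zero along a subsequence. The schedule depends only on a growth bound for the local Lipschitz constants (Theorem 3.4).

2. **The exact cost.** Suppose the gradient points outward and has size about $\Phi(\|x\|)$, where $\Phi$ grows at least like a power greater than one. Let $\Phi^*(t)$ be the number of applications of $\Phi$ needed to get from $2$ to $t$. Every schedule that works from all starting points has $\liminf_k S_k/\Phi^*(e^k)=0$, and any prescribed $o(\Phi^*(e^k))$ can be exceeded (Theorems 3.7 and 4.5). The impossibility result holds for each such objective individually, and for all the matrix-valued schedules of [12].

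3. **The cost of monotonicity.** For nonincreasing schedules the threshold is $\Phi^*(k)$ (Theorems 3.5 and 4.2). The larger threshold is reached by repeated warm-ups. On an objective without regular growth, the smaller threshold can apply to all schedules (Proposition 4.6).

4. **Convergence rates.** On a strongly convex quartic, the attainable rates are $k^{-o(1)}$ in general and $(\log k)^{-o(1)}$ for nonincreasing schedules (Theorem 4.7). On this quartic, a scalar schedule above the threshold diverges from most starting points, in a logarithmic sense (Appendix B).

> **In short, a pre-scheduled method needs neither global Lipschitz continuity nor knowledge of the starting point. For regularly growing objectives, its best possible speed is determined by iterating the growth function of the gradient.**

Section 2 specifies the problems and schedules and discusses earlier work. Section 3 constructs the schedules. Section 4 proves that they cannot be improved. Section 5 lists remaining questions.

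## 2. Gradient Descent

We describe the objectives first, then the procedure, and then the closest analyses in the literature.

### 2.1. Optimization Problem

We minimize $F:\mathbb R^p\to\mathbb R$ under the hypotheses of [12], which are in force throughout.

**Assumption 2.1.** $F$ is bounded from below by a constant $F_{l.b.}$, and its gradient $\dot F$ exists and is locally Lipschitz continuous.

Norms are Euclidean. We write $B_r$ for the closed ball of radius $r$ about the origin, and $L_r<\infty$ for the Lipschitz constant of $\dot F$ on $B_r$. The $n$-fold composition of a function $f$ is $f^{[n]}$.

**Definition 2.2.** A *growth function* is a continuous $\Phi:[1,\infty)\to[1,\infty)$ such that $\Phi(r)/r^q$ is nondecreasing for some $q>1$. Its *iterated logarithm* is
$$\Phi^*(t)=\min\{n\ge0:\Phi^{[n]}(2)\ge t\}.$$

For $t,r\ge1$ we have $\Phi(tr)\ge t^q\Phi(r)$ and $\Phi^{[n]}(r)\ge r^{q^n}$. Hence $\Phi^*$ is finite and nondecreasing, and for each fixed $B\ge1$, as $t\to\infty$,
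$$\Phi^*(t)\to\infty,\qquad \Phi^*(t)=O(\log\log t),\qquad \Phi^*(t^B)\le\Phi^*(t)+O(1).\tag{2.1}$$

Each result below uses some of the following assumptions.

**Assumption 2.3.** There is an integer $a_0\ge1$ such that $L_r\le\Phi^{[a_0]}(r)$ for all $r\ge2$.

**Assumption 2.4.** There is an $A\ge1$ such that, for $\|x\|\ge A$,
$$x^\top\dot F(x)\ge\frac{\|x\|\,\|\dot F(x)\|}{A}\qquad\text{and}\qquad\Phi(\|x\|/A)\le\|\dot F(x)\|\le\Phi(A\|x\|).$$

**Assumption 2.5.** There is an $A\ge1$ such that $\Phi(\|x\|)/A\le\|\dot F(x)\|\le A\,\Phi(\|x\|)$ for $\|x\|\ge A$.

Assumption 2.3 places no restriction on $F$ if we are free to choose $\Phi$, since it holds with
$$\Phi(r)=r^2\Big(1+\int_r^{r+1}L_s\,ds\Big).$$
Assumptions 2.4 and 2.5 are preserved when $A$ increases, so we use one constant for both. Integrating along rays shows that Assumption 2.4 implies
$$\liminf_{\|x\|\to\infty}F(x)/\|x\|^\gamma>0\quad\text{for some }\gamma>0.\tag{2.2}$$

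**Example 2.6.** The following claims are verified in Appendix A.

1. Let $F$ be a polynomial of degree $d\ge4$ whose leading form is positive away from the origin. All the assumptions hold with $\Phi(r)=r^{d-1}$, and $\Phi^*(t)\asymp\log\log t$. Examples are the phase retrieval loss $\sum_i((a_i^\top x)^2-y_i)^2$ with spanning vectors $a_i$, the factorization loss $\|XX^\top-Y\|_F^2$, and the strongly convex quartic
$$F(x)=\tfrac12\|x\|^2+\tfrac14\|x\|^4.\tag{2.3}$$

2. Let $F(x)=\sum_i(e^{a_i^\top x}-y_ia_i^\top x)$ be a Poisson regression loss, with the origin interior to the convex hull of the $a_i$. Assumptions 2.1, 2.3 and 2.4 hold with $\Phi(r)=e^{2r}$. Here $\Phi^*(t)\asymp\log^*t$, the usual iterated logarithm.

### 2.2. Gradient Descent with Stabilizing Step Sizes

Given $x_0\in\mathbb R^p$, the iterates are
$$x_{k+1}=T_k(x_k),\qquad T_k(x)=x-M_k\dot F(x).$$

**Definition 2.7.** A *schedule* is a sequence of symmetric positive definite matrices $M_k$, fixed in advance, with $\lambda_{\max}(M_k)\to0$ and $\sum_k\lambda_{\min}(M_k)=\infty$. We put
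$$\mu_k=\lambda_{\min}(M_k),\qquad S_k=\sum_{i<k}\mu_i.$$
The schedule is *scalar* if $M_k=m_kI$, and *monotone* if $\mu_k$ is nonincreasing.

These are the step size properties of [12], without the optional bound on the condition numbers of $M_k$.

**Definition 2.8.** A schedule *stabilizes* $F$ if, for every $x_0$, the inequality
$$F(x_{k+1})\le F(x_k)-\tfrac12\mu_k\|\dot F(x_k)\|^2\tag{2.4}$$
holds for all sufficiently large $k$.

For a stabilizing schedule, $F(x_k)$ converges and $\sum_k\mu_k\|\dot F(x_k)\|^2<\infty$. Hence $\liminf_k\|\dot F(x_k)\|=0$. This excludes all three erratic behaviors constructed in [12]. If $F$ is coercive, the iterates are also bounded. By [12, Theorem 3.7], bounded iterates satisfy $\dot F(x_k)\to0$ whenever the condition numbers of $M_k$ are bounded.

### 2.3. Related Analysis Approaches in the Literature

One approach controls the region that the iterates visit. The conclusions of [12] apply to iterates that remain in a ball. Josz [7, Theorem 1] proves convergence for definable objectives with bounded gradient trajectories, under a step size bound that depends on a bounded set of starting points. A second approach uses feedback from the iterates, through expanding truncations [4] or adaptive scaling [8]. Our schedules treat larger and larger balls in turn, as expanding truncations do, but they never inspect or reset an iterate.

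On the negative side, the explosion of explicit steps under superlinear growth is well known. Hutzenthaler, Jentzen and Kloeden [6] prove doubly exponential growth for Euler's method. Asi and Duchi [2, Example 3] show divergence on $e^x+e^{-x}$ for step sizes bounded below by a power of $1/k$. Varner and Patel [14] treat constant steps on $x^4/4$ and extend the constructions of [12] to other methods. The final induction in Theorem 4.2 is this familiar explosion argument. It does not suffice for general schedules, because one well-placed small step can send a huge iterate to the minimizer. We therefore follow the image of a whole ball.

Warm-up is known to speed up gradient descent under generalized smoothness [1, 10], and [10, Theorem 3] gives a lower bound for nonincreasing step sizes. Those results concern complexity for a given initial optimality gap, whereas our schedules must serve all gaps at once. Lower bounds for a single infinite schedule have also been studied for convex objectives with globally Lipschitz gradients [9, 13]. As in those works, our impossibility results concern guarantees that hold at all large iteration counts.

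To our knowledge, neither the existence theorem nor the thresholds below appear in this literature.

## 3. Global Convergence Analysis

No bound on the starting point is available, so early steps may throw the iterates very far away. Our schedules allow this and recover afterwards. The analysis has three steps.

1. In Section 3.1, we bound how far the iterates can travel in $k$ steps.
2. In Section 3.2, we occasionally lower the step size enough to be safe at that distance.
3. In Section 3.3, we follow each such drop by a warm-up, which brings the iterates back quickly.

### 3.1. An Envelope for the Iterates

We begin with the standard descent estimate (compare [11, §1.2.3]).

**Lemma 3.1.** *If $x_k,x_{k+1}\in B_r$ and $\lambda_{\max}(M_k)L_r\le1$, then (2.4) holds. In particular, a schedule stabilizes $F$ if its iterates are bounded for every $x_0$.*

*Proof.* With $u=\dot F(x_k)$, Taylor's theorem on $B_r$ gives
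$$F(x_{k+1})-F(x_k)\le-u^\top M_ku+\tfrac12L_r\,u^\top M_k^2u\le-\tfrac12u^\top M_ku.$$
The second claim follows because $\lambda_{\max}(M_k)\to0$. ∎

**Lemma 3.2.** *Suppose Assumption 2.3 holds, and fix $x_0$. There is an integer $a\ge1$ such that $\Theta=\Phi^{[a]}$ satisfies $\|x_0\|\le\Theta(2)$ and, for all $r\ge2$ and $x\in B_r$,*
$$\max\Big\{L_r,\ \ r+\|\dot F(x)\|,\ \ r+2\sqrt{F(x)-F_{l.b.}}\Big\}\le\Theta(r).\tag{3.1}$$
*If (2.2) holds, we may also require $\{y:F(y)\le F(x)\}\subset B_{\Theta(r)}$. For any scalar step sizes $m_k\in(0,1]$,*
$$\|x_k\|\le\Theta^{[k+1]}(2)\quad\text{for all }k.\tag{3.2}$$

*Proof.* Let $u=\Phi^{[a_0]}(r)\ge r\ge2$. Then $\|\dot F(x)\|\le\|\dot F(0)\|+u^2$ and $F(x)-F_{l.b.}\le Cu^3$, with $C$ independent of $r$ and $x$. Under (2.2), the inequality $F(y)\le F(x)$ implies $\|y\|\le C'u^{3/\gamma}$. Thus every quantity to be bounded is at most $u^B$ for some fixed $B$. Since $\Phi^{[c]}(u)\ge u^{q^c}$, every sufficiently large $a$ works. Inequality (3.2) follows by induction from the second term in (3.1). ∎

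### 3.2. Monotone Schedules

All our schedules run in stages. Given integers $0=k_1<k_2<\cdots$, stage $j$ consists of the indices $k_j\le k<k_{j+1}$. We set
$$R_j=\Phi^{[jk_j]}(2).\tag{3.3}$$
The factor $j$ eventually absorbs the unknown integer $a$ of Lemma 3.2.

**Lemma 3.3.** *Suppose Assumption 2.3 holds, and let $m_k=1/R_j$ throughout stage $j$. Suppose that either*

*(a) $k_{j+1}-k_j\le2R_j$ for all $j$, or*

*(b) $F$ satisfies (2.2).*

*Then, for every $x_0$, (2.4) holds for all large $k$.*

*Proof.* Take $a$ and $\Theta$ from Lemma 3.2, and let $j\ge5a$. Put
$$r=\Theta^{[k_j+1]}(2),\qquad r'=\Theta(r),\qquad r''=\Theta(r').$$
Then $x_{k_j}\in B_r$ by (3.2). Since $k_j\ge1$, we have $a(k_j+4)\le jk_j$, so $L_{r''}\le\Theta(r'')\le R_j$.

We show by induction that, throughout stage $j$, the iterates lie in $B_{r'}$ and satisfy (2.4). Suppose $x_k\in B_{r'}$ and (2.4) holds at the earlier indices of the stage. Then $x_{k+1}\in B_{r''}$ by (3.1), and Lemma 3.1 gives (2.4) at $k$.

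In case (a), the Cauchy–Schwarz inequality and (2.4) give
$$\|x_{k+1}-x_{k_j}\|^2\le\Big(\sum_{i=k_j}^km_i\Big)\Big(\sum_{i=k_j}^km_i\|\dot F(x_i)\|^2\Big)\le4\big(F(x_{k_j})-F_{l.b.}\big).$$
(This is the discrete form of a standard length estimate; see the proof of [7, Proposition 4].) Hence $x_{k+1}\in B_{r'}$ by (3.1). In case (b), the same conclusion follows from $F(x_{k+1})\le F(x_{k_j})$ and Lemma 3.2. ∎

Case (a) answers the existence question.

**Theorem 3.4.** *For each growth function $\Phi$, there is a monotone scalar schedule that stabilizes every $F$ satisfying Assumptions 2.1 and 2.3, in every dimension. In particular, every $F$ satisfying Assumption 2.1 has a stabilizing schedule.*

*Proof.* Take $k_{j+1}=k_j+\lceil R_j\rceil$ in Lemma 3.3. The $R_j$ increase to infinity, and the step sizes of each stage sum to a number in $[1,2]$. ∎

For example, the schedule for $\Phi(r)=e^{2r}$ serves every lower-bounded objective for which $L_r$ is bounded by a finite tower of exponentials in $r$.

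Under (2.2), the stages can be much longer, which gives a quantitative result.

**Theorem 3.5.** *Let $0\le g(k)=o(\Phi^*(k))$. There is a monotone scalar schedule with $S_k\ge g(k)$ for all large $k$ that stabilizes every $F$ satisfying Assumptions 2.1 and 2.3 and (2.2).*

*Proof.* For $j\ge2$, given $k_{j-1}$, choose $k_j\ge k_{j-1}+R_{j-1}$ so large that
$$\Phi^*(R_j^2)\le2jk_j\qquad\text{and}\qquad g(k)\le\min\Big\{\sqrt k,\ \frac{\Phi^*(k)}{2jR_{j-1}}\Big\}\quad\text{for all }k\ge k_j.$$
This is possible by (2.1), because $\Phi^*(R_j)=jk_j$. Let $m_k=1/R_j$ in stage $j$. Each stage contributes at least $1$ to the sum of the step sizes. So we have a monotone schedule, and it is stabilizing by Lemma 3.3(b).

Let $j\ge2$ and $k_j<k\le k_{j+1}$. If $k\le R_j^2$, then $g(k)\le k_j/R_{j-1}\le S_{k_j}\le S_k$. If $k>R_j^2$, then $S_k\ge k/R_j\ge\sqrt k\ge g(k)$. ∎

### 3.3. Schedules with Repeated Warm-Ups

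A monotone schedule must keep its tiny step size even after the iterates have returned. If the growth is regular, we can instead raise the step size as the ball containing the iterates shrinks.

**Lemma 3.6.** *Suppose Assumptions 2.4 and 2.5 hold. There is a $J$ with the following property. If $r\ge r^+\ge j\ge J$ and $\Phi(r^+)\ge e^{-1/j^2}\Phi(r)$, then a gradient step of size $m=r/(j\Phi(r))$ maps $B_r$ into $B_{r^+}$.*

*Proof.* Take $J=\max\{2eA^2,\ A+\max_{B_A}\|\dot F\|\}$. The function $\Lambda(s)=\Phi(s)/s\ge1$ is increasing, and $m=1/(j\Lambda(r))\le1$. The ratios $r^+/r$ and $\Lambda(r^+)/\Lambda(r)$ are at most $1$, and their product is at least $e^{-1/j^2}$. Hence each is at least $e^{-1/j^2}$.

Let $x^+=x-m\dot F(x)$. If $\|x\|\le A$, then $\|x^+\|\le J\le r^+$. If $A\le\|x\|\le r$, put $t=m\|\dot F(x)\|/\|x\|$. Assumption 2.5 gives $t\le A/j\le1/A$. By Assumption 2.4,
$$\|x^+\|^2\le\|x\|^2(1-2t/A+t^2)\le\|x\|^2e^{-t/A}.$$
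This settles the case $\|x\|\le r^+$. If $\|x\|>r^+$, then $t\ge m\Lambda(r^+)/A\ge1/(eAj)$, and so
$$\|x^+\|\le re^{-1/(2eA^2j)}\le re^{-1/j^2}\le r^+.\qquad∎$$

**Theorem 3.7.** *Let $0\le g(k)=o(\Phi^*(e^k))$. There is a scalar schedule with $S_k\ge g(k)$ for all large $k$ that stabilizes every $F$ satisfying Assumptions 2.1 and 2.3–2.5.*

*Proof.* We define the step sizes, bound their sums, and then prove stability.

*The step sizes.* With $R_j$ as in (3.3), define $r_{j,i}$ for $i\ge0$, and the steps of stage $j$, by
$$\Phi(r_{j,i})=\max\{e^{-i/j^2}\Phi(R_j),\ \Phi(j)\},\qquad m_{k_j+i}=\frac{r_{j,i}}{j\,\Phi(r_{j,i})}.$$
These steps are at most $1/\Phi(j)$. They equal $1/\Phi(j)$ once $i\ge W_j=\lceil j^2\log\Phi(R_j)\rceil$.

Put $U_j=2(k_j+W_j)$. For $j\ge2$, given $k_{j-1}$, choose $k_j\ge\max\{U_{j-1},2\Phi(j-1)\}$ so large that
$$\Phi^*(e^{U_j})\le2jk_j,\qquad g(k)\le\min\Big\{\frac{k}{2\Phi(j)},\ \frac{\Phi^*(e^k)}{4j\Phi(j-1)}\Big\}\quad\text{for all }k\ge k_j.\tag{3.4}$$
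To see that the first condition can be met, note that for fixed $j$ and large $k_j$,
$$e^{U_j}\le e^{2k_j+2}\Phi(R_j)^{2j^2}\le\Phi(R_j)^{3j^2}.$$
Since $\Phi^*(\Phi(R_j))=jk_j+1$, the condition follows from (2.1). The second can be met because $g(k)=o(\Phi^*(e^k))$ and $\Phi^*(e^k)=O(\log k)$.

*The sums.* If $U_j\le k\le k_{j+1}$, then at least $k/2$ of the first $k$ steps belong to stage $j$ and equal $1/\Phi(j)$. Hence
$$S_k\ge\frac{k}{2\Phi(j)}.\tag{3.5}$$
Taking $k=k_{j+1}$ shows that each stage contributes at least $1$, so the steps form a schedule.

Let $j\ge2$. For $U_j\le k\le k_{j+1}$, (3.4) and (3.5) give $S_k\ge g(k)$. For $k_j\le k<U_j$, we use (3.4) and then (3.5) for stage $j-1$:
$$g(k)\le\frac{k_j}{2\Phi(j-1)}\le S_{k_j}\le S_k.$$

*Stability.* Fix $F$ and $x_0$, and take an integer $j\ge\max\{J,2a\}$. By (3.2), $\|x_{k_j}\|\le R_j\le r_{j,0}$. Lemma 3.6 gives $\|x_{k_j+i}\|\le r_{j,i}$ for $0\le i\le k_{j+1}-k_j$. In particular, $x_{k_{j+1}}\in B_j$.

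With $r=r^+=j$, the same lemma shows that a step of size $1/\Phi(j)$ maps $B_j$ into itself. By convexity of $B_j$, so does every smaller step. All later iterates therefore lie in $B_j$, and Lemma 3.1 applies. ∎

**Remark 3.8.** When $\Phi$ is a power, each warm-up is a geometric progression. We do not propose these schedules for computation, since the iterates can become enormous before they return. Their role is to show that the bounds of the next section are exact.

## 4. The Divergence Regime

We now show that faster schedules must diverge from some starting point. Table 1 summarizes the outcome. An entry $N(k)$ means that every stabilizing schedule of the given type has $\liminf_kS_k/N(k)=0$, and that any prescribed $o(N(k))$ is eventually exceeded by one of them.

**Table 1.** Thresholds for the sum of the first $k$ step sizes.

| Objective | Monotone schedules | All schedules |
|---|---|---|
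| Any $F$ satisfying Assumptions 2.3–2.5 | $\Phi^*(k)$ | $\Phi^*(e^k)$ |
| Polynomials of Example 2.6 | $\log\log k$ | $\log k$ |
| Poisson regression of Example 2.6 | $\log^*k$ | $\log^*k$ |
| The objective of Proposition 4.6 | $\Phi^*(k)$ | $\Phi^*(k)$ |

### 4.1. Counting Long Steps

A step that is not too small sends a distant point of norm $r$ to a point of norm roughly $\Phi(r)$. To absorb the losses in this approximation, fix $\beta\in(0,1)$ with $q\beta^2>1$, and put
$$\nu=\beta(1-\beta),\qquad\Psi(r)=\Phi(r^\beta)^\beta.$$
The function $\Psi$ is increasing, and for $r\ge1$,
$$\Psi(r)\ge r^{q\beta^2}\ge r,\qquad\Phi(r^\beta)\ge r^\nu\Psi(r).\tag{4.1}$$

**Lemma 4.1.** *Let $t_k\ge2$ tend to infinity, and let $\ell_k\ge0$ be integers with $\Phi^*(t_k)=o(\ell_k)$. For each $B\ge1$, there is a $w\ge2$ such that $\Psi^{[\ell_k]}(w)\ge t_k^B$ for all $k\ge0$.*

*Proof.* Choose an integer $c$ with $(q\beta^2)^c\ge1/\beta$. Then, successively,
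$$\Psi^{[c]}(r)\ge r^{1/\beta},\qquad\Psi^{[c+1]}(r)\ge\Phi(r)^\beta,\qquad\Psi^{[2c+1]}(r)\ge\Phi(r).$$
By (2.1), $\ell_k\ge(2c+1)\Phi^*(t_k^B)$ for all large $k$. For these $k$, any $w\ge2$ works. Take $w\ge t_k^B$ for each of the finitely many other $k$. ∎

Put $\sigma_k=(k+4)^{-2}$, so that $\sum_k\sigma_k<1/3$. Call the index $k$ *long* if $\mu_k\ge\sigma_k$, and *short* otherwise. Let $n_k$ be the number of long indices less than $k$. Short indices contribute less than $1/3$ to $S_k$. Since $S_k\to\infty$ and $\mu_k\to0$, every schedule satisfies
$$n_k\to\infty\qquad\text{and}\qquad S_k=o(n_k).\tag{4.2}$$

### 4.2. Divergence of Monotone Schedules

**Theorem 4.2.** *Suppose Assumption 2.4 holds. If a monotone schedule has $\liminf_kS_k/\Phi^*(k)>0$, then $\|x_k\|$, $F(x_k)$ and $\|\dot F(x_k)\|$ tend to infinity for every $x_0$ outside some ball.*

*Proof.* Let $t_k=\max\{2,\lceil1/\mu_k\rceil\}$, which tends to infinity. By monotonicity, $S_{t_k}\le S_k+t_k\mu_k=o(k)$. The hypothesis therefore gives $\Phi^*(t_k)=o(k)$.

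Choose $B$ with $B\nu\ge2$ and $2^{B(1-\beta)}\ge A$. By Lemma 4.1, there is a $w$ such that $v_k=\Psi^{[k]}(w)\ge t_k^B$ for all $k$.

Suppose $r=\|x_k\|\ge v_k$. Then $r/A\ge r^\beta$ and $\mu_kr^\nu\ge\mu_kt_k^2\ge2$. By Assumption 2.4 and (4.1),
$$\|x_{k+1}\|\ge\mu_k\Phi(r^\beta)-r\ge2\Psi(r)-r\ge\Psi(r)\ge v_{k+1}.$$
Thus $\|x_0\|\ge w$ implies $\|x_k\|\ge v_k\to\infty$. The other two limits follow from (2.2) and Assumption 2.4. ∎

### 4.3. Images of Balls

For a general schedule, a short step may undo the growth of any one orbit. The next lemma shows that it cannot do so for a whole ball: the image always contains a ball of comparable radius. The constant is independent of the matrix, including its condition number.

We use the following consequence of Brouwer's theorem [5, §9.1]. *If $H:B_s\to\mathbb R^p$ is continuous and $x^\top H(x)\ge0$ whenever $\|x\|=s$, then $H$ has a zero in $B_s$.*

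**Lemma 4.3.** *Suppose Assumption 2.4 holds. There are $\theta\in(0,1)$ and $\rho_*\ge A$ with the following property. For every symmetric positive definite $M$ and every $\rho\ge\rho_*$, the image of $B_\rho$ under $T(x)=x-M\dot F(x)$ contains the closed ball about the origin of radius*
$$\max\Big\{\theta\rho,\ \ \frac{\lambda_{\min}(M)\,\Phi(\rho/A)}{A}-\rho\Big\}.$$

*Proof.* Suppose first that $\|y\|$ is at most the second term. Let $H(x)=\dot F(x)-M^{-1}(x-y)$. For $\|x\|=\rho$,
$$x^\top H(x)\ge\frac{\rho\,\Phi(\rho/A)}{A}-\frac{\rho(\rho+\|y\|)}{\lambda_{\min}(M)}\ge0.$$
So $H$ has a zero in $B_\rho$, and this zero solves $T(x)=y$.

For the first term, put $\delta=1/(8A^2)$ and choose $D\ge A^2$ with $D^{q-1}\ge A^{2q}/\delta^2$. Set $\theta=\delta D^{-p}$ and $\rho_*=AD^p$. We find a radius at which the spectrum of $M$ splits, and then apply Brouwer's theorem at that radius.

*Step 1.* For $s\ge A$, call an eigenvalue $\lambda$ of $M$ *small at $s$* if $\lambda\Phi(As)\le\delta s$, and *large at $s$* if $\lambda\Phi(s/A)\ge s/\delta$. If $\lambda$ is not small at $s$, then it is large at $ts$ for every $t\ge D$, because
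$$\lambda\Phi(ts/A)\ge(t/A^2)^q\,\lambda\Phi(As)>t^qA^{-2q}\delta s\ge ts/\delta.$$
Hence each eigenvalue is neither small nor large for at most one of the $p+1$ radii $\rho,\rho/D,\dots,\rho/D^p$. At one of these radii, say $s$, every eigenvalue is therefore small or large.

Let $P$ be the orthogonal projector onto the span of the eigenvectors with small eigenvalues, and let $Q=I-P$. Both commute with $M$.

*Step 2.* Let $\|y\|\le\theta\rho$, so that $\|y\|\le\delta s$. Define
$$H(x)=\frac{A\max\{1,\|\dot F(x)\|\}}{s}\,P\big(T(x)-y\big)-QM^{-1}\big(T(x)-y\big).$$
The two terms are orthogonal, so $H(x)=0$ implies $T(x)=y$.

Let $\|x\|=s$, and put $G=\|\dot F(x)\|\ge1$ and $\tau=\|Px\|/s$. Step 1 and Assumption 2.4 give $\|PM\dot F(x)\|\le\delta s$ and $\|QM^{-1}\|\le\delta G/s$. Therefore
$$x^\top P(T(x)-y)\ge s^2(\tau^2-2\delta)$$
and
$$\begin{aligned}-x^\top QM^{-1}(T(x)-y)&=x^\top\dot F(x)-(Px)^\top\dot F(x)-x^\top QM^{-1}(x-y)\\&\ge sG\,(1/A-\tau-2\delta).\end{aligned}$$
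Since $A\tau^2-\tau\ge-1/(4A)$, we obtain
$$x^\top H(x)\ge sG\Big(A\tau^2-\tau+\frac1A-4A\delta\Big)\ge\frac{sG}{4A}>0.$$
Thus $H$ has a zero in $B_s\subset B_\rho$. ∎

A chain of such coverings yields a single divergent orbit.

**Lemma 4.4.** *Let $F$ be coercive, and fix a schedule. Suppose $\rho_k\to\infty$ and $T_k(B_{\rho_k})\supset B_{\rho_{k+1}}$ for all $k$. Then $F(x_k)\to\infty$ for some $x_0\in B_{\rho_0}$.*

*Proof.* Fix a level $c$, and choose $r$ with $\{F\le c\}\subset B_r$. There is a $K_c$ such that, for $k\ge K_c$, we have $T_k(B_r)\subset B_{r+1}$ and $\lambda_{\max}(M_k)L_{r+1}\le1$. By Lemma 3.1, these maps $T_k$ send $\{F\le c\}$ into itself.

For each $n$, the coverings provide a point $z_n\in B_{\rho_0}$ whose $n$th iterate has norm $\rho_n$. Let $x_0$ be a subsequential limit of the $z_n$.

Fix $c$ and $k\ge K_c$. For all large $n$, the $n$th iterate of $z_n$ lies outside $\{F\le c\}$. By invariance, so does its $k$th iterate. Continuity of $T_{k-1}\circ\cdots\circ T_0$ now gives $F(x_k)\ge c$. As $c$ was arbitrary, $F(x_k)\to\infty$. ∎

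### 4.4. Divergence of General Schedules

We can now prove the main impossibility result. The first $k$ steps shrink the covered radius by at most an exponential factor in $k$, while each long step applies $\Psi$ to it. Comparing these effects gives the threshold $\Phi^*(e^k)$.

**Theorem 4.5.** *Suppose Assumption 2.4 holds. If a schedule has $\liminf_kS_k/\Phi^*(e^k)>0$, then there is an $x_0$ for which $\|x_k\|$, $F(x_k)$ and $\|\dot F(x_k)\|$ all tend to infinity.*

*Proof.* By the hypothesis, (2.1) and (4.2), we have $\Phi^*(e^{k+4})=o(n_k)$. For any $B\ge1$, Lemma 4.1 provides a $w$ such that
$$v_k=\Psi^{[n_k]}(w)\ge e^{B(k+4)}\quad\text{for all }k.$$
Take $\theta$ and $\rho_*$ from Lemma 4.3. Fix $B$ so large that this bound implies
$$\theta^kv_k^{1-\beta}\ge\rho_*\qquad\text{and}\qquad\sigma_kv_k^\nu\ge2A\qquad\text{for all }k.$$
Put $\rho_k=\theta^kv_k$. Then $\rho_*v_k^\beta\le\rho_k\le v_k$. In particular, $\rho_k\ge\rho_*$, $\rho_k/A\ge v_k^\beta$ and $\rho_k\to\infty$.

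If $k$ is short, then $\rho_{k+1}=\theta\rho_k$. If $k$ is long, then (4.1) gives
$$\frac{\mu_k\Phi(\rho_k/A)}{A}-\rho_k\ge\frac{\sigma_kv_k^\nu\,\Psi(v_k)}{A}-v_k\ge\Psi(v_k)=v_{k+1}\ge\rho_{k+1}.$$
In both cases, Lemma 4.3 shows that $T_k(B_{\rho_k})\supset B_{\rho_{k+1}}$. Lemma 4.4 gives an orbit with $F(x_k)\to\infty$. Along this orbit $\|x_k\|\to\infty$, and so $\|\dot F(x_k)\|\to\infty$ by Assumption 2.4. ∎

The gain from warm-ups depends on the regularity of the growth. If there are stationary points at all distances, the covered ball need not shrink at all.

**Proposition 4.6.** *Define $F:\mathbb R\to\mathbb R$ by $F(0)=0$ and the following conditions: $\dot F$ is odd, is linear between consecutive integers, vanishes at even integers, and equals $\Phi(n)$ at odd integers $n\ge1$. Then $F$ satisfies Assumptions 2.1 and 2.3 and (2.2). Every schedule with $\liminf_kS_k/\Phi^*(k)>0$ has an orbit with $F(x_k)\to\infty$.*

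*Proof.* We have $F(x)\ge\max\{0,|x|-2\}$ and $L_r\le\Phi(r+1)$, which gives the first claim.

By (2.1), (4.2) and Lemma 4.1, we can choose $w$ such that $v_k=\Psi^{[n_k]}(w)\ge(k+4)^B$ for all $k$. Take $B$ so large that $\sigma_kv_k^\nu\ge4$ and $v_k-1\ge v_k^\beta$ for all $k$. Let $\rho_k$ be the even integer in $[v_k,v_k+2)$, so that $\rho_k\le2v_k$.

Since $T_k$ is odd and continuous, $T_k(B_{\rho_k})$ is a symmetric interval. If $k$ is short, this interval contains $T_k(\rho_k)=\rho_k=\rho_{k+1}$. If $k$ is long, then
$$|T_k(\rho_k-1)|\ge\sigma_k\Phi(v_k^\beta)-2v_k\ge2\Psi(v_k)=2v_{k+1}\ge\rho_{k+1}.$$
Lemma 4.4 completes the proof. ∎

### 4.5. Exact Thresholds and Rates

We combine the preceding results and translate them into rates for the gradient.

**Theorem 4.7.** *Suppose Assumptions 2.1 and 2.3–2.5 hold. Consider either the class of all schedules, with $N(k)=\Phi^*(e^k)$, or the class of monotone schedules, with $N(k)=\Phi^*(k)$. Let $0\le g(k)=o(N(k))$.*

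1. *Every stabilizing schedule in the class has $\liminf_kS_k/N(k)=0$.*
2. *Some scalar stabilizing schedule in the class has $S_k\ge g(k)$ for all large $k$.*
3. *Suppose a stabilizing schedule in the class has bounded condition numbers, and no iterate from $x_0$ is exactly stationary. Then, for every $\epsilon>0$,*
$$\min_{i\le k}\|\dot F(x_i)\|\ge e^{-\epsilon N(k)}\quad\text{for infinitely many }k.$$
4. *If $F$ is strongly convex, some scalar schedule in the class has $\|\dot F(x_k)\|=o(e^{-g(k)})$ from every $x_0$.*

*Proof.* The first statement follows from Theorems 4.2 and 4.5. The second follows from Theorems 3.5 and 3.7.

For the third, the iterates lie in some ball $B_r$, because $F$ is coercive. Let $\kappa$ bound the condition numbers. For all large $k$ we have $L_r\kappa\mu_k\le1/2$, and so
$$\|\dot F(x_{k+1})\|\ge(1-L_r\kappa\mu_k)\|\dot F(x_k)\|\ge e^{-2L_r\kappa\mu_k}\|\dot F(x_k)\|.$$
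Hence $\min_{i\le k}\|\dot F(x_i)\|\ge c\,e^{-2L_r\kappa S_k}$ for some $c>0$. The claim now follows from the first statement.

For the fourth, apply the second statement to $\sqrt{(g+1)N}=o(N)$. The resulting schedule has $S_k/(g(k)+1)\to\infty$. If $F$ is $\alpha$-strongly convex with minimizer $x^*$, then $\|\dot F(x)\|^2\ge2\alpha(F(x)-F(x^*))$. By (2.4),
$$F(x_k)-F(x^*)=O(e^{-\alpha S_k}).$$
Strong convexity and local Lipschitz continuity then give $\|\dot F(x_k)\|=O(e^{-\alpha S_k/2})=o(e^{-g(k)})$. ∎

For Poisson regression, Assumption 2.5 may fail. However, $\Phi^*(e^k)\le\Phi^*(k)+1$ when $\Phi(r)=e^{2r}$. Theorems 3.5 and 4.5 therefore already match, which gives the third row of Table 1. The fourth row follows from Theorem 3.5 and Proposition 4.6.

**Example 4.8.** For the quartic (2.3), each $x_k$ is a nonzero polynomial function of $x_0$. So almost every orbit avoids the minimizer. Any stabilizing schedule with bounded condition numbers therefore has, for almost every $x_0$ and every $\epsilon>0$,
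$$\min_{i\le k}\|\dot F(x_i)\|\ge k^{-\epsilon}\quad\text{infinitely often}.$$
If the schedule is monotone, $k^{-\epsilon}$ can be replaced by $(\log k)^{-\epsilon}$. In contrast, one scalar schedule with repeated warm-ups achieves $\|\dot F(x_k)\|=o(k^{-1/\log\log k})$ from every starting point.

**Remark 4.9.** The limit infimum in Theorem 4.7 cannot be replaced by a limit. In the proof of Theorem 3.5, $S_{k_{j+1}}\ge k_{j+1}/R_j$, and $k_{j+1}$ may be taken arbitrarily large.

## 5. Conclusion

The erratic behaviors found by Patel and Berahas can be avoided on every objective in their class by choosing the schedule from a growth bound, with no knowledge of the starting point. For regular superquadratic growth, we have determined what this costs. The threshold for the sum of the step sizes is $\Phi^*(e^k)$ in general and $\Phi^*(k)$ for monotone schedules. Matrix-valued step sizes do not raise either threshold. Three questions remain.

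1. What is the threshold for a polynomial with a degenerate leading form, such as $(xy-1)^2+x^2+y^2$? Theorem 3.5 attains every $o(\log\log k)$, but Assumption 2.4 fails.
2. What is the threshold for the class defined by Assumptions 2.1 and 2.3 alone, where descending iterates can drift into regions of higher curvature?
3. Does the third statement of Theorem 4.7 hold without a bound on the condition numbers?

## Appendix A. Verification of the Examples

*Polynomials.* Let $F_d$ be the leading form. Euler's identity gives
$$x^\top\dot F(x)=dF_d(x)+O(\|x\|^{d-1})\ge c\|x\|^d$$
for large $\|x\|$. Also, $\|\dot F(x)\|=O(\|x\|^{d-1})$ and $L_r=O(r^{d-2})$. Hence $\|\dot F(x)\|\asymp\|x\|^{d-1}$, and all the assumptions hold with $\Phi(r)=r^{d-1}$. Since $\Phi^{[n]}(2)=2^{(d-1)^n}$, we have $\Phi^*(t)\sim\log\log t/\log(d-1)$.

*Poisson regression.* Put $h(x)=\max_ia_i^\top x$. The hypothesis on the convex hull gives $h(x)\asymp\|x\|$. Since $se^s\ge-1/e$ for all real $s$, for large $\|x\|$ we have
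$$x^\top\dot F(x)\ge h(x)e^{h(x)}-O(\|x\|),\qquad\|\dot F(x)\|=O(e^{h(x)}).$$
Thus $\|\dot F(x)\|\asymp e^{h(x)}$, and Assumption 2.4 holds with $\Phi(r)=e^{2r}$. In particular, $F$ is coercive and bounded from below. Moreover, $L_r=e^{O(r)}$, which gives Assumption 2.3. Finally, $\Phi(r)/r^2$ is nondecreasing on $[1,\infty)$, and $e^r\le\Phi(r)\le e^{e^r}$ gives $\Phi^*(t)\asymp\log^*t$.

## Appendix B. Divergence Regime: Most Starting Points Diverge

Theorem 4.5 produces one divergent orbit by a topological argument. On the quartic, we show that the threshold for scalar schedules is unchanged if convergence is required only from almost every starting point.

**Proposition B.1.** *Let $F$ be the quartic (2.3), and let a scalar schedule satisfy $\liminf_kS_k/\log k>0$. There is a set $E\subset[0,\infty)$ of finite Lebesgue measure such that $\|x_k\|\to\infty$ whenever $\log\|x_0\|^2\in[0,\infty)\setminus E$.*

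*Proof.* The variable $z_k=\log\|x_k\|^2$ satisfies $z_{k+1}=\phi_k(z_k)$, where
$$\phi_k(z)=z+2\log|1-m_k-m_ke^z|.$$

*Short indices.* Let $I_k=\{z:\sigma_k<m_ke^z<2\}$, an interval of length $\log(2/\sigma_k)$. To the left of $I_k$, we have $1-m_k-m_ke^z\in[1-2\sigma_k,1]$. Since $\sigma_k\le1/16$, this gives
$$z-8\sigma_k\le\phi_k(z)\le z,\qquad\phi_k'(z)\ge1-3\sigma_k.$$
To the right of $I_k$, we have $\phi_k(z)\ge z$ and $\phi_k'(z)\ge1$. Hence, for any $z\le z'$ outside $I_k$,
$$\phi_k(z)\ge z-8\sigma_k,\qquad\phi_k(z')-\phi_k(z)\ge(1-3\sigma_k)(z'-z).\tag{B.1}$$

*Long indices.* If $z\ge2\log(1/\sigma_k)$, then $m_ke^z\ge e^{z/2}\ge16$. Therefore
$$\phi_k(z)\ge2z-1,\qquad\phi_k'(z)\ge1+\frac{2e^z}{e^z+1}\ge2.\tag{B.2}$$

*The exceptional set.* By (4.2), $n_k/\log k\to\infty$, so $2^{n_k}$ grows faster than every power of $k$. Choose $Z>4$ such that $2^{n_k}(Z-4)\ge2\log(1/\sigma_k)$ for all $k$. Let $V_k$ be the set of $z_0\ge Z$ such that $z_i\notin I_i$ for every short $i<k$.

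Induction with (B.1) and (B.2) shows that, for $z_0\in V_k$,
$$z_k-1\ge2^{n_k}\Big(Z-1-8\sum_{i<k}\sigma_i\Big)\ge2^{n_k}(Z-4).\tag{B.3}$$
By the choice of $Z$, this bound also ensures that (B.2) applies at each long index. Similarly, for $z_0\le z_0'$ in $V_k$,
$$z_k'-z_k\ge c\,2^{n_k}(z_0'-z_0),\qquad c=\prod_{i\ge0}(1-3\sigma_i)>0.$$
The set $V_k\setminus V_{k+1}$ is empty if $k$ is long. If $k$ is short, its diameter is at most $c^{-1}2^{-n_k}\log(2/\sigma_k)$. These bounds are summable, so $E=[0,\infty)\setminus\bigcap_kV_k$ has finite measure. For $z_0\in\bigcap_kV_k$, (B.3) gives $z_k\to\infty$. ∎
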